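# The number of significance tests needed to confirm multiple periodicities

Claude

*Autonomous unpublished manuscript*

## Abstract

Baluev (2013a) argued that a claim of $n$ simultaneous periodicities requires $2^n-1$ significance tests, one for each non-empty group of components. We prove a worst-case form of this assertion and find how much sensitivity must be given up to use fewer tests. We assume Gaussian errors of known variance, fixed $n$, and a normalized bandwidth tending to infinity. False alarms must be controlled for all samplings, signals and candidate lists that satisfy a mild regularity condition. Tests may be chosen adaptively and tailored to the sampling, but not to the values of the candidate frequencies.

Suppose that a signal must be confirmed whenever its statistics exceed $\lambda$ times the usual thresholds. For data with two instrumental zero points, the least number of tests is exactly a Turán-type covering number $\tau(n,\lambda)$. It equals $2^n-1$ for $1\le\lambda<n/(n-1)$. For fixed $\lambda$ it grows as $[1+(\lambda-1)^{\lambda-1}/\lambda^\lambda]^n$, up to polynomial factors. With one zero point or none, the answer lies between $\tau(n-1,\lambda)$ and $\tau(n,\lambda)$. A smaller, but still exponential, lower bound holds when the candidate frequencies may also be used.

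## 1 Introduction

A search for planets or stellar pulsations usually ends with a list of candidate frequencies, and one must decide whether every entry is real. On an uneven sampling the fitted sinusoids interact, so a group of spurious components can fit the noise much better together than apart.

Baluev (2013a, hereafter B13) addressed this problem with the multi-frequency periodogram, which goes back to Foster (1995); see Scargle & Wagner (2026) for a recent treatment of the two-frequency case. For a group of $k$ components, B13 estimated the false alarm probability as a constant times $W^ke^{-z}z^{3k/2-1}$, where $W$ is the normalized bandwidth. This puts the threshold at $k\ln W+O(\ln\ln W)$. B13 also argued that all $2^n-1$ groups must be tested. The FREDEC algorithm does so, and the exponential cost limits it to pools of about 25 candidates (Baluev 2013b).

The argument of B13 counts the branches of the null hypothesis, as in an intersection–union test (Berger 1982). Such a count is not itself a lower bound. Closed testing (Marcus, Peritz & Gabriel 1976) also involves $2^n-1$ hypotheses, yet often reduces to $n$ comparisons (Holm 1979). Likewise, the statistics of orthogonal sinusoids are additive, so the individual ones determine all the others. We ask whether a shortcut exists in general, perhaps at a small price in sensitivity. We know of no earlier answer.

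Two lines of work are close to ours. In post-selection inference, unfavourable designs are known to inflate the thresholds for single coefficients (Berk et al. 2013; Bachoc, Blanchard & Neuvial 2018). In combinatorial optimization, Esmer et al. (2022) showed that $1+(\lambda-1)^{\lambda-1}/\lambda^\lambda$ is the optimal exponential base for approximate exhaustive search with a monotone membership oracle. That constant and the counting behind it are therefore not new.

The oracle bound does not apply directly to periodograms, whose statistics are strongly constrained and must arise from noise with appreciable probability. Our main task is to show that noise and actual sinusoids can exploit any gap in a list of tests.

Section 2 states the results, and Section 3 proves the upper bound. Section 4 constructs the samplings, and Section 5 proves the exact lower bound. Section 6 treats simpler base models and better informed procedures.

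## 2 Verification procedures

Let the measurements have independent Gaussian errors $\xi$ with known standard deviations $\sigma$. Write $\langle\cdot\rangle$ for the sum over the measurements with weights $\sigma^{-2}$, and $\|g\|^2=\langle g^2\rangle$. Let $T$ be the time span. Using the weighted variance of the times, put
$$
T_{\rm eff}=\sqrt{4\pi\operatorname{Var}t},\qquad W=T_{\rm eff}(f_{\max}-f_{\min}),\qquad L=\ln W .
$$
Every fit includes a linear base model. Our lower bounds concern three choices: no base, one free constant (the floating mean), and one free constant for each of two instruments (two zero points).

Fix $n\ge2$ and $\rho>0$, and let $[n]=\{1,\dots,n\}$. Candidates $\hat f_1,\dots,\hat f_n\in[f_{\min},f_{\max}]$ are selected by an arbitrary rule, which may use the data and may be randomized. The *window* of candidate $i$ is the interval $|f-\hat f_i|\le\rho/T_{\rm eff}$.

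For $V\subseteq[n]$, let $\chi^2(V)$ be the least squared residual norm of a fit by the base model and one sinusoid from each window $i\in V$. The statistic of a non-empty group $S$ is
$$
z(S)=\tfrac12\left[\chi^2([n]\setminus S)-\chi^2([n])\right].
$$
These are the locally maximized statistics of B13. They are non-decreasing in $S$.

The list is *padded* if the true signal consists of a base term and $m<n$ sinusoids whose frequencies lie in the windows of $m$ distinct candidates. This is the complete null hypothesis of B13. Confirming a padded list is a *false alarm*.

An *experiment* is a sequence of samplings, signals and selection rules with $W\to\infty$. It is *regular* if, for some constant $C>0$:

- $T\le CT_{\rm eff}$;
- there are at most $W^C$ measurements;
- with probability tending to one, $\chi^2([n])$ is attained with amplitudes satisfying $A_i^2\langle1\rangle\le W^C$.

For $\lambda\ge1$, an experiment is *$\lambda$-strong* if the signal has $n$ sinusoids, one for each window, and for some $\varepsilon>0$
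$$
\Pr\{z(S)\ge(\lambda+\varepsilon)|S|L\ \text{ for all }S\}\to1 .
$$
Thus $\lambda$ is a margin in signal energy over the thresholds of B13.

A *test* compares one $z(S)$ with a threshold. A *procedure* is a decision tree of tests whose leaves either confirm the list or decline to. The tree may depend on the times, uncertainties, base model and frequency range. An *informed procedure* may also depend on the candidate frequencies. The *cost* is the largest number of tests on a branch.

Fix $\alpha\in[0,1)$. A procedure is *safe* if its false alarm probability has upper limit at most $\alpha$ in every regular experiment. It is *$\lambda$-sensitive* if it confirms with probability tending to one in every regular $\lambda$-strong experiment.

Finally, a family of subsets of $[n]$ is a *$\lambda$-cover* if every non-empty $U\subseteq[n]$ contains a member $S$ with $\lambda|S|\ge|U|$. Let $\tau(n,\lambda)$ be the smallest size of such a family. This is a variant of the Turán numbers (Sidorenko 1995).

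**Theorem 1.** Let $\lambda\ge1$.

(a) For any linear base model, some fixed list of $\tau(n,\lambda)$ tests is $\lambda$-sensitive and safe with $\alpha=0$.

(b) With two zero points, every safe $\lambda$-sensitive procedure has cost at least $\tau(n,\lambda)$.

(c) With one zero point or none, every such procedure has cost at least $\tau(n-1,\lambda)$.

(d) We have $\tau(n,\lambda)=2^n-1$ for $\lambda<n/(n-1)$, and $\tau(n,\lambda)=n$ exactly when $\lambda\ge n$. For fixed $\lambda$, with $0^0=1$,
$$
\ln\tau(n,\lambda)=n\ln\left(1+\frac{(\lambda-1)^{\lambda-1}}{\lambda^\lambda}\right)+O(\ln n).\tag{1}
$$

**Theorem 2.** For each of the three base models, a safe $\lambda$-sensitive informed procedure has cost at least
$$
(1-\alpha)(n/k)^{k^2/(\lambda n)}
$$
for every integer $k$ with $\sqrt{\lambda n}<k<n$. For fixed $\lambda$ and large $n$, the integer nearest to $n/\sqrt e$ gives $(1-\alpha)\exp[n/(2e\lambda)+o(1)]$.

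## 3 Significance levels under arbitrary aliasing

The estimate in B13 assumes uniform phase coverage. We first show that the leading term of its threshold remains valid without that assumption.

**Lemma 1.** In a regular experiment, the following holds with probability tending to one. If the list is padded and $U$ is the set of unmatched candidates, then $z(U)\le|U|L+L^{2/3}$.

*Proof.* Let $k=|U|$, let $\mu_0$ be the true signal, and let $\Pi$ be the projection orthogonal to the base model. The signal is admissible in the fit without $U$, so $\chi^2([n]\setminus U)\le\|\Pi\xi\|^2$.

Shift time so that $0\le t\le T$. Round each frequency $f$ of the full fit to a point $f'$ on a grid of spacing $e^{-\sqrt L}/(2\pi T)$. The matched frequencies lie within $2\rho/T_{\rm eff}$ of the true ones, so each has $O(e^{\sqrt L})$ possible grid values. Each of the others has $O(We^{\sqrt L})$. Hence there are at most $\exp[kL+O(\sqrt L)]$ grid tuples.

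Replace $e^{2\pi\mathrm i(f-f')t}$ by its Taylor polynomial of degree less than $D=\lceil2C\sqrt L\rceil$. The remainder is at most $W^{-2C}$, so the fit changes in norm by at most $nW^{-3C/2}$.

For each grid tuple, let $\mathcal H$ be the image under $\Pi$ of the span of $\mu_0$ and the functions $t^j\cos2\pi f't$ and $t^j\sin2\pi f't$, $j<D$. Its dimension is at most $2nD+1$. Since $\|\xi\|=O_P(W^{C/2})$,
$$
z(U)\le\tfrac12\max_{\mathcal H}\|P_{\mathcal H}\xi\|^2+o_P(1),
$$
where $P_{\mathcal H}$ is the orthogonal projection. Chernoff's inequality with parameter $1-1/L$ gives
$$
\Pr\{\tfrac12\|P_{\mathcal H}\xi\|^2>z\}\le L^{nD+1/2}e^{-z+z/L}.
$$
At $z=kL+L^{2/3}-1$, the sum over all tuples is at most $\exp[-L^{2/3}+O(\sqrt L\ln L)]$, which tends to zero. ∎

*Proof of Theorem 1(a).* Take a smallest $\lambda$-cover, and confirm if $z(S)>\lambda|S|L+L^{2/3}$ for all its members. This rule is $\lambda$-sensitive. When it confirms, monotonicity gives $z(U)>|U|L+L^{2/3}$ for every non-empty $U$. Lemma 1 then shows that it is safe. ∎

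*Proof of Theorem 1(d).* If $\lambda<n/(n-1)$, a set $U$ can be covered only by itself. Every cover contains the singletons, and these suffice exactly when $\lambda\ge n$.

For $1\le k\le n$, put $r=\lceil k/\lambda\rceil$ and $\tau_k=\binom nr/\binom kr$. A set of size at least $r$ lies in at most a fraction $1/\tau_k$ of the $k$-sets, so $\tau\ge\tau_k$.

Conversely, choose $\lceil n\tau_k\rceil$ independent uniform $r$-sets. A given $k$-set contains none of them with probability at most $e^{-n}$, so some choice covers all $k$-sets. Thus $\tau\le n(n+1)\max_k\tau_k$.

Let $H$ be the binary entropy in natural units. Stirling's formula gives
$$
\ln\tau_k=n\,[H(w)-w\lambda H(1/\lambda)]+O(\ln n),\qquad w=k/(\lambda n).
$$
Put $p=e^{-\lambda H(1/\lambda)}=(\lambda-1)^{\lambda-1}/\lambda^\lambda$. The bracket has maximum $\ln(1+p)$, attained at $w=p/(1+p)<1/\lambda$. This proves (1). ∎

The reduction also applies at finite $W$. Let $z_1\le\dots\le z_n$ be any thresholds for groups of sizes $1,\dots,n$. If $z(S)>z_{\min(n,\lfloor\lambda|S|\rfloor)}$ throughout a $\lambda$-cover, then all $2^n-1$ tests are passed. For example, split 20 candidates into two halves and test every non-empty subset of each half. This is a 2-cover with 2046 members, in place of 1,048,575.

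## 4 Samplings with prescribed interactions

We now reduce the construction of examples to linear algebra.

A *template* is a finite list of rows $j=0,1,\dots$, each with a weight $\kappa_j>0$ and phases $\phi_{1j},\dots,\phi_{nj}$. A *scenario* consists of a set $U\subseteq[n]$ of spurious components, a number $c\in(0,1]$, and true coefficients $x^0,y^0\in\mathbb R^n$ vanishing on $U$.

For trial coefficients $x,y$, put $u=x-x^0$ and $v=y-y^0$, and define
$$
\ell_j=\sum_i(u_i\cos\phi_{ij}+v_i\sin\phi_{ij}),\qquad
F=|u|^2+|v|^2-2c\sum_{i\in U}x_i+\sum_j\kappa_j(b+\ell_j)^2 .
$$
Let $\Phi^-(V)$ be the minimum of $F$ over $b\in\mathbb R$ and over $x,y$ supported on $V$. Let $\Phi^+(V)$ be the corresponding minimum of $F+|v|^2$, where $b$ is free for two zero points and $b=0$ otherwise.

Also put $\Psi(V)=[\chi^2(V)-\|\xi\|^2]/(2L)$, so that
$$
z(S)/L=\Psi([n]\setminus S)-\Psi([n]).
$$

**Lemma 2.** Take finitely many templates with the same weights, finitely many scenarios for each, and $\varepsilon>0$. There is one sequence of samplings that carries a regular experiment for every scenario, with the following properties.

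(i) Candidate $i$ belongs to a finite set $B_i$ that depends on the template and the sampling, but not on the scenario. The candidates in $U$ are independent and uniform on their sets. The others may be prescribed arbitrarily.

(ii) The signal consists of the components $i\notin U$, at the frequencies $\hat f_i$, with coefficients proportional to $(x_i^0,y_i^0)$.

(iii) With probability tending to one, for all $V$,
$$
\Phi^-(V)-\varepsilon\le\Psi(V)\le\Phi^+(V)+\varepsilon.\tag{2}
$$

*Proof.* Give each template its own frequencies $\nu_1,\dots,\nu_n\in(0,1/2)$. Choose them so that all these numbers, together with 1, are rationally independent. For even $N\to\infty$, use the frequency range $[0,1/2]$ and three observing runs.

1. The *main run* has times $1,\dots,N$ and unit weights.
2. The *precise run* has one measurement for each row, at a fixed time $t_j\in\frac12+2\mathbb Z$, with weight $\kappa_jN/2$.
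3. The *late run* has one measurement for each $\eta\in\{-1,1\}^n$, at time $N\lceil\ln N\rceil+t'_\eta$, with weight $2^{-n}N/2$. The $t'_\eta$ are fixed integers.

By Kronecker's theorem we can choose distinct times such that, modulo $2\pi$ and for all templates at once,
$$
2\pi\nu_it_j\approx\phi_{ij},\qquad 2\pi\nu_it'_\eta\approx\eta_i\pi/2\tag{3}
$$
to any prescribed accuracy. If there are two instruments, the second makes the precise run.

The late run carries a fixed fraction of the total weight. Hence $W\asymp T_{\rm eff}\asymp T\asymp N\ln N$, and $L\sim\ln N$.

Let $B_i$ consist of the multiples of $1/N$ in $[\nu_i,\nu_i+1/\ln N]$, and put
$$
G(f)=\sqrt{2/N}\sum_{t=1}^N\xi_te^{2\pi\mathrm ift}.
$$
For large $N$, the real and imaginary parts of $G$ at all these frequencies are independent standard normal variables.

For $i\in U$, let $\hat f_i$ maximize $\operatorname{Re}G$ over a uniformly random subset of $B_i$ of size $\lceil|B_i|^{c^2}\rceil$. For $c=1$ this is the whole of $B_i$. Property (i) follows by symmetry. In probability, $G(\hat f_i)/\sqrt{2L}$ tends to $c$ for $i\in U$ and to zero otherwise.

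These limits hold uniformly over the windows. Indeed, Bernstein's inequality gives $\sup|G'|\le2\pi N\sup|G|$. Thus $\sup|G|$ is at most twice the maximum over $8N$ equally spaced frequencies, which is $O_P(\sqrt L)$. The windows have width $O(1/(N\ln N))$, so $G$ varies by $o_P(\sqrt L)$ within each.

Write component $i$ of the fit as
$$
\sqrt{4L/N}\,(x_i\cos2\pi f_it+y_i\sin2\pi f_it).
$$
Define the signal in the same way from $x^0$, $y^0$ and $\hat f_i$, which gives (ii). Write the zero point of the precise run as $\sqrt{4L/N}\,b$, and that of the other runs as $\sqrt{4L/N}\,b_1$. The simpler base models impose $b=b_1$ or $b=b_1=0$.

Each run contributes a quadratic polynomial in $(x,y,b,b_1)$ to $[\chi^2-\|\xi\|^2]/(2L)$. For the main and precise runs, the coefficients converge in probability, uniformly over the windows, to those of
$$
|u|^2+|v|^2+2b_1^2-2c\sum_{i\in U}x_i
\qquad\text{and}\qquad
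\sum_j\kappa_j(b+\ell_j)^2,
$$
with the phases taken from the left side of (3). The sum has a positive definite quadratic part. Its minima therefore converge, and the limits depend continuously on the phases.

The late run always contributes at least $-O_P(1/L)$. This proves the lower bound in (2). It also shows that the full fit is attained with $x,y=O_P(1)$, so the experiment is regular.

For the upper bound, take $f_i=\hat f_i$, $b_1=0$, and the minimizer defining $\Phi^+$. Up to the error in (3), the late contribution then tends to $2^{-n}\sum_\eta(\sum_i\eta_iv_i)^2=|v|^2$. Making (3) accurate enough completes the proof. ∎

## 5 A spurious group that imitates real periodicities

Equal orthogonal sinusoids produce the pattern $z(S)\approx\lambda'|S|L$. We will reproduce it with a padded list, except on the large subsets of one spurious group $U$.

A spurious component can gain only about $L$ from the noise. Nevertheless, removing it can cost $\lambda'L>L$ if its presence helps the others. In our example its sine coefficient is negligible in the main run but cancels one constraint in the precise run. This lets the cosine coefficients follow the noise more closely.

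**Lemma 3.** Assume two zero points. Let $U$ have size $k\ge1$, and let $\lambda'\ge1$ and an integer $s\ge0$ satisfy $\lambda's<k$. For every $\varepsilon>0$ there are a template and a scenario with spurious set $U$ and $c=1$ such that, for every $S$, both $\Phi^\pm([n]\setminus S)$ are within $\varepsilon$ of
$$
\begin{cases}
\lambda'(|S|-s),&S\not\subseteq U,\\
\lambda'(\min(|S|,s)-s),&S\subseteq U.
\end{cases}\tag{4}
$$
Row 0 has all phases zero, and the conclusion persists when its weight is increased.

*Proof.* We first solve the problem with arbitrary linear forms, and then realize these forms as rows.

*Step 1: the forms.* Put $R=[n]\setminus U$ and $d=k-s\ge1$, and define
$$
\Gamma_m=\frac1{\lambda'(m-d)}-\frac1m\qquad(d<m\le k).
$$
Throughout this range $\lambda'(m-d)<m$, so $\Gamma_m>0$. Also $\lambda'(m-d)^2<m^2$, so $\Gamma_m$ decreases with $m$.

Put $\Gamma_{k+1}=0$, and choose $\Gamma_0=\dots=\Gamma_d>\max(2/\varepsilon,\Gamma_{d+1})$. Let $\gamma_j=(\Gamma_{j-1}-\Gamma_j)^{1/2}$ for $1\le j\le k+1$. Then $\sum_{j>m}\gamma_j^2=\Gamma_m$.

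Choose distinct numbers $q_i$, $i\in U$, a large number $K$, and an index $i_0\in R$. On $R$ set $x_i^0=\sqrt{\lambda'}$ and $y_i^0=\sqrt{\lambda'}/K$. If $R$ is empty, omit every term involving $i_0$. Put
$$
X=\sum_{i\in U}x_i,\qquad Y_j=K^{2(k+1-j)}\sum_{i\in U}q_i^{\,j-1}y_i .
$$
Since $u=x$ and $v=y$ on $U$, the following are linear forms in $(u,v)$:
$$
\begin{aligned}
r_j&=Y_j+Kv_{i_0}&&(1\le j\le d),\\
r_j&=Y_j-\gamma_jX&&(d<j\le k),\\
r_{k+1}&=-\gamma_{k+1}X,\\
r'_i&=K^2(v_i-v_{i_0})&&(i\in R\setminus\{i_0\}).
\end{aligned}\tag{5}
$$
Let $F_K$ be $|u|^2+|v|^2-2X$ plus the sum of their squares.

*Step 2: the minima as $K\to\infty$.* Fix $V=[n]\setminus S$ and put $m=|V\cap U|$. At $x=y=0$ we have $F_K\le3n\lambda'$. Hence $u$, $v$ and all the forms (5) are $O(1)$ at the minimizer supported on $V$.

In particular, $Y_1,\dots,Y_m=O(K)$. Inverting an $m\times m$ Vandermonde matrix gives $y_i=O(K^{1-2(k+1-m)})$ on $U$. Therefore $Y_j=O(1/K)$ for $j>m$.

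If $R\not\subseteq V$, then $y_i=0$ for some $i\in R$. The forms $r'_i$ force $y_{i_0}=O(K^{-2})$, and so $Kv_{i_0}\to-\sqrt{\lambda'}$.

Among the squares of (5), keep only $r_j^2$ with $j>m$. This gives
$$
\min F_K\ge\lambda'|R\setminus V|+\lambda'(d-m)_+\mathbf 1_{R\not\subseteq V}
+\min_x\Big[\sum_{i\in V\cap U}x_i^2-2X+\Gamma_mX^2\Big]-o(1).\tag{6}
$$
The last minimum is $-m/(1+m\Gamma_m)$, attained at $x_i=1/(1+m\Gamma_m)$. It equals $-\lambda'(m-d)$ if $m>d$, and lies in $[-\varepsilon/2,0]$ otherwise.

The bound (6) is attained in the limit. Use these $x_i$ on $V\cap U$, and $x_i=x_i^0$ on $V\cap R$. On $R$, take $y=y^0$ if $R\subseteq V$ and $y=0$ otherwise. On $V\cap U$, choose $y$ to solve $r_1=\dots=r_m=0$. Then $v=O(1/K)$, so adding $|v|^2$ does not change the limit.

Now $|R\setminus V|+d-m=|S|-s$, and $R\subseteq V$ is equivalent to $S\subseteq U$. Thus the limit is within $\varepsilon/2$ of (4).

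*Step 3: the rows.* Give row 0 zero phases, so that $\ell_0=\sum_iu_i$. As $\kappa_0\to\infty$,
$$
\min_b\sum_{j\ge0}\kappa_j(b+\ell_j)^2\longrightarrow\sum_{j\ge1}\kappa_j(\ell_j-\ell_0)^2\tag{7}
$$
as quadratic forms. A row with phases $\theta p_i$ and weight $\kappa=(M/\theta)^2$ satisfies
$$
\sqrt\kappa\,(\ell-\ell_0)=M\sum_ip_iv_i-\frac{M\theta}2\sum_ip_i^2u_i+O(M\theta^2),\tag{8}
$$
where the error refers to the coefficients and the $p_i$ are bounded. We obtain the forms (5) as follows.

- For a form involving only $v$, let $\theta\to0$ in (8), with $K$ fixed.
- For $d<j\le k$, take $M=K^{2(k+1-j)}$ and $\theta=2\gamma_j/M$, with $p_i=q_i^{\,j-1}$ on $U$ and $p_i=0$ on $R$. The coefficients differ from those of $r_j$ by $O(\max_i|q_i-1|+K^{-2})$.
- For $r_{k+1}$, use phases $\pi$ on $U$ and $0$ on $R$, with weight $\gamma_{k+1}^2/4$. This is exact.

It remains to check that these errors do not matter when $K$ is large. Let $h=(u,v)$, and let $A$ be the matrix of (5). Changing $A$ by $\delta$ in operator norm changes $(|h|^2+|Ah|^2)^{1/2}$ by a factor between $1-\delta$ and $1+\delta$. Comparison with $x=y=0$ bounds this quantity at all the minimizers by a constant depending only on $n$ and $\lambda'$. The minima therefore change by $O(\delta)$, uniformly in $K$ and the $q_i$.

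We may thus choose the $q_i$ near 1, then $K$ large, then the remaining angles $\theta$ small, and finally any sufficiently large $\kappa_0$. ∎

*Proof of Theorem 1(b).* Suppose that a procedure has cost $Q<\tau(n,\lambda)$. Choose $J=2^Q$ levels $\lambda<\lambda_1<\dots<\lambda_J$, so close to $\lambda$ that $\lambda s<k$ implies $\lambda_Js<k$ for all integers $0\le s,k\le n$. Choose $\varepsilon$ so that all gaps in this chain exceed $10\varepsilon$.

For every level $l$ and non-empty $U$, apply Lemma 3 with $\lambda'=\lambda_l$ and with the largest integer $s=s_U$ satisfying $\lambda s<|U|$.

Pool the rows of all these templates. Within each template, give zero phases to the rows borrowed from the others. This only increases the weight of its row 0.

Add one template with all phases zero. For each $l$, give it the scenario $U=\emptyset$, $x_i^0=\sqrt{\lambda_l}$, $y^0=0$. Here $b$ absorbs every row, so $\Phi^\pm([n]\setminus S)=\lambda_l|S|$.

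Lemma 2 realizes all these scenarios on the same samplings. The procedure therefore uses the same tree for all of them. With probability tending to one, $z(S)/L$ is within $4\varepsilon$ of
$$
\lambda_l|S|\qquad\text{unless }S\subseteq U\text{ and }|S|>s_U.\tag{9}
$$
The experiments with $U=\emptyset$ are $\lambda$-strong. All the others have padded lists.

The tree has fewer than $J$ tests. The threshold of a test of $S$, divided by $L$, can lie within $5\varepsilon$ of $\lambda_l|S|$ for at most one $l$. Hence some level $l$ is close to no threshold. Follow the branch determined by the values $z(S)=\lambda_l|S|L$.

This branch tests fewer than $\tau(n,\lambda)$ sets. There is therefore a non-empty $U$ such that every tested $S\subseteq U$ has $\lambda|S|<|U|$, that is, $|S|\le s_U$.

Pass to a subsequence on which $l$, $U$ and the final decision are constant. By (9), the experiments $(l,\emptyset)$ and $(l,U)$ both follow this branch with probability tending to one. If the branch declines, the procedure is not $\lambda$-sensitive. If it confirms, the false alarm probability tends to one along the subsequence. ∎

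## 6 Further lower bounds

### 6.1 One zero point or none

One of the sinusoids can take over the role of the second zero point.

*Proof of Theorem 1(c).* Suppose that $Q<\tau(n-1,\lambda)$. Build the templates and scenarios of Section 5 for $n-1$ components. Add a last candidate $\hat f_n=1/2$, with true coefficients $x_n^0=\sqrt E$ and $y_n^0=0$.

At integer times $\sin\pi t=0$. At the precise times $\sin\pi t=1$ and $\cos\pi t=0$. In the proof of Lemma 2, the main run therefore gains the term $2(x_n-\sqrt E)^2$, and $y_n$ is added to $b$ in every precise row. The limiting quadratic part remains positive definite, so the experiments remain regular. The late contribution is unchanged when $x_n=\sqrt E$ and $f_n=1/2$. Consequently (9) still holds for every $S$ with $n\notin S$.

If $n\notin V$, the same limit gives $\Psi(V)\ge2E-(n-1)-o_P(1)$. Setting all fitted coefficients to zero gives $\Psi(V)\le O(E+1)+o_P(1)$. Also $-(n-1)-o_P(1)\le\Psi([n])\le0$. Thus, for $E\ge n$ and $n\in S$,
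$$
z(S)/L\in[E,C'E]
$$
with probability tending to one. The constant $C'$ depends on the chosen templates and scenarios, but not on $E$.

At level $l$, use a value $E_l>(\lambda+1)n$, chosen so that the intervals $[E_l,C'E_l]$ are disjoint. The experiments with $U=\emptyset$ are again $\lambda$-strong. Regard a test with $n\in S$ as close to level $l$ if its threshold, divided by $L$, lies in $[E_l,C'E_l]$.

Each test is still close to at most one level, so some level determines a branch as before. The sets tested on this branch that omit $n$ cannot form a $\lambda$-cover of $[n-1]$. The argument of Section 5 now applies. ∎

### 6.2 Procedures that know the candidate frequencies

The preceding examples use different frequency bands for different $U$, so an informed procedure could tell them apart. To prevent this we use a single template.

*Proof of Theorem 2.* Put $r=\lceil k^2/(\lambda n)\rceil$ and $s=r-1$. Then $1\le s<k$ and $\lambda s<k^2/n$. Let $\mathcal P_j\subseteq\mathbb R^n$ consist of the values at $1,\dots,n$ of polynomials of degree less than $j$. Define
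$$
D_S(e)=\min_{p\in\mathcal P_s}\sum_{i\in S}(e_i-p_i)^2 .
$$

For each $U$ of size $k$, and for $U=\emptyset$, choose a vector $e_U$ vanishing on $U$ such that
$$
D_S(e_U)=0\quad\Longleftrightarrow\quad|S|\le s\ \text{ or }\ S\subseteq U.\tag{10}
$$
To see that this is possible, let $|S|>s$ and $i\in S\setminus U$. The $i$th coordinate vector has at least $s$ zeros in $S$ without vanishing there, so its $D_S$ is positive. Thus we need only avoid finitely many proper subspaces. Let $D_-$ and $D_+$ be the smallest and largest positive values of $D_S(e_U)$.

Consider
$$
F_K=|u|^2+|v|^2-2c\sum_{i\in U}x_i
+K^2\operatorname{dist}^2(u,\mathcal P_1)+K^4\operatorname{dist}^2(u,\mathcal P_s).
$$
Take $y^0=0$, and for $E>0$ put
$$
x^0=K^{-2}\sqrt E\,e_U\quad(|U|=k),\qquad
x^0=\frac{ck}n\mathbf 1+K^{-2}\sqrt E\,e_\emptyset\quad(U=\emptyset).
$$
Let $g=c^2k^2/n$, and let $K\to\infty$. For $V=[n]$, the minimizing $u$ approaches a constant vector. The minimum tends to $-g$ when $|U|=k$, and is zero when $U=\emptyset$.

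Now let $V=[n]\setminus S$ with $S\ne\emptyset$. The minimizing $x$ lies within $O(1/K)$ of a constant vector and has a zero coordinate, so $x\to0$. Since $u=-x^0$ on $S$, the last term of $F_K$ is at least $ED_S(e_U)$.

This value is attained by $x=K^{-2}\sqrt E\,(e_U-p)$ on $V$, where $p$ is the minimizer defining $D_S(e_U)$. For this choice the penalty involving $\mathcal P_1$ tends to zero. The minimum therefore tends to $ED_S(e_U)$ when $|U|=k$, and to $g+ED_S(e_\emptyset)$ when $U=\emptyset$. In both cases the limiting pattern of statistics is
$$
g+ED_S(e_U).\tag{11}
$$

To realize $F_K$, give row 0 the phases $\pi/2$. A row with phases $\pi/2-\theta p_i$ and weight $\theta^{-2}$ has $\sqrt\kappa(\ell-\ell_0)\to\sum_ip_iu_i$ as $\theta\to0$. The two distance penalties are sums of squares of such forms. By (7), $\Phi^-$ approaches the minima of $F_K$. So does $\Phi^+$, because the minimizers have $v=0$, so that $\ell_0=0$ and we may take $b=0$. Lemma 2 thus realizes (11) to any accuracy, with one template and any of the three base models.

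Choose $J$ distinct numbers $c_l\le1$ such that $g_l=c_l^2k^2/n>\lambda s$. Surround the $g_l$ by disjoint closed intervals $I_l\subset(\lambda s,n)$. Choose $E_l$ so that the intervals $I'_l=[E_lD_-,E_lD_++n]$ are disjoint and lie above $(\lambda+1)n$.

Realize all the scenarios $(c_l,E_l,U)$ accurately enough. Then, with probability tending to one, $z(S)/L$ lies in $I_l$ for the sets in (10), and in $I'_l$ for all other sets. The experiments with $U=\emptyset$ are $\lambda$-strong.

Draw the true frequencies independently and uniformly from their sets $B_i$. Lemma 2, safety and sensitivity hold for every sequence of such choices, and hence on average. The candidate list is now uniform on $\prod_iB_i$ in every scenario. The tree of an informed procedure therefore has the same distribution in all scenarios.

Let $Q$ be the cost, and choose $l$ uniformly. With probability at least $1-2^Q/J$, no threshold of the tree, divided by $L$, lies in $I_l\cup I'_l$. In that case the pattern for $(l,\emptyset)$ determines a branch. By sensitivity, this branch is defined and confirms with probability at least $1-2^Q/J-o(1)$.

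Independently choose a uniform $k$-set $U$. By (10), the pattern for $(l,U)$ follows the same branch unless that branch tests a subset of $U$ of size at least $r$. This has probability at most $Q\binom kr/\binom nr\le Q(k/n)^r$. Averaging the false alarm probabilities gives
$$
\alpha\ge1-2^Q/J-Q(k/n)^r .
$$
Since $J$ is arbitrary, $Q\ge(1-\alpha)(n/k)^r$. ∎

## 7 Conclusions

In the setting of Section 2 with two zero points, the count $2^n-1$ of B13 is exact. Neither adaptive testing nor knowledge of the sampling saves a single test at full sensitivity. With the floating mean or no base model, at least $2^{n-1}-1$ tests are needed.

For all three base models, the exponential rate of the possible saving is given by (1). Doubling the required signal energy reduces the cost to $(5/4)^n$, and tripling it reduces the cost to $(31/27)^n$, up to polynomial factors. With two zero points, a budget of only $n$ tests costs a factor of $n$ in energy.

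These are worst-case statements. Our samplings have very unequal weights, and the spurious candidates are noise peaks selected in prescribed bands. We have not shown that they form the globally best $n$-frequency fit. The lower bounds count threshold comparisons, and do not restrict methods that use the data in other ways.

For informed procedures, the optimal exponent lies between $1/(2e\lambda)$ and $\ln[1+(\lambda-1)^{\lambda-1}/\lambda^\lambda]$. The ratio of these bounds tends to 2 for large $\lambda$. The exact value remains open.
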